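# What Fully Decentralized Competing Bandits Can Learn: A Trichotomy for Many-to-One Matching Markets

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Research on decentralized competing bandits has concentrated on a single target, the stable matching. We determine which targets can be learned by anonymous agents who see only their own acceptances and rewards. The agents share a clock, know the horizon $T$ and the market size, and may stay idle.

Consider any deterministic rule that maps the arms' choice functions and the agents' rankings to a matching. We show that the achievable number of rounds that miss this matching falls into one of three classes, determined by the influence graph. It is $O(\log T)$, or it is $O(g(T)\log T)$ for every $g\to\infty$ but not $O(\log T)$, or it is linear. Substitutability is not needed, and for Pareto-efficient rules the same trichotomy holds for regret.

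For markets with priorities and capacities, we also characterize the rules against which sublinear regret is possible. In these markets, a Pareto-efficient improvement of the optimal stable matching can be learned at logarithmic cost. The egalitarian stable matching cannot, already with four agents.

## KEYWORDS

Bandits; Matching; Decentralized Learning; Influence Graph

## 1 INTRODUCTION

On an online labor platform, a worker finds out which jobs suit her by doing them, and she gets a job only when the employer selects her. Liu et al. [13] model this process as competing bandits, with workers as agents and employers as arms. Logarithmic regret against the agent-optimal stable matching [5] is known for one-to-one markets [10, 17] and for many-to-one markets with observed winners [11]. Zhang and Fang [16] state an $O(\max\{K,M\}\log T/\Delta^2)$ bound for $M$ agents, $K$ arms and reward gap $\Delta$ in the *fully decentralized* setting. There, agents have no indices, do not know the arms' preferences, and do not see who wins. Their main tool is the influence graph, which records who can cause whose rejection.

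However, the optimal stable matching is only one of the outcomes studied in market design. It can be Pareto inefficient for the agents [8], and other stable matchings treat the two sides more evenly [7, 9]. Centralized bandit algorithms exist for some alternatives [6]. We ask which outcomes remain within reach of fully decentralized agents.

Call the agents who can influence $j$, directly or indirectly, her *ancestors*. Every deterministic rule based on rankings is of exactly one of three kinds.

- **Logarithmic cost.** Each agent's assignment depends only on the market formed by her ancestors. Moreover, it ignores how any of them ranks the arms that agents strictly upstream have closed to her.
- **Slightly more than logarithmic cost.** Assignments depend only on ancestors, but the ranking of a closed arm matters. Upstream agents must step aside so that this arm can be sampled, and they can never learn when to stop.
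- **Linear cost.** Some assignment depends on information that cannot reach the agent concerned.

**Contribution.** We prove this trichotomy for the number of rounds that miss the target (Theorem 1), and for regret when the rule is Pareto efficient (Theorem 2). The only assumption on an arm is that it would accept its chosen applicants again if they applied alone. One algorithm, Causal Sub-market Commitment After Decentralized Exploration (CASCADE), covers the whole first class. For the markets of [16], we characterize the rules that admit sublinear regret (Theorem 3). We then classify several standard rules (Theorem 4). In particular, in the markets of [16], agents can Pareto-improve on the optimal stable matching whenever an improvement exists. The gap-dependent term of the bound is that of [16], and there is an additional gap-free term $\mathrm{poly}(M,K)\log T$.

The influence graph and its sub-markets come from [16, 17], and communication through collisions from [3, 17]. Exploring for slightly more than logarithmic time appears in [2]. Describing an anonymous processor's knowledge by a "view" is classical [15]. We count mismatched rounds as in [4].

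## 2 PREFERENCE STRUCTURE

**Markets.** In each round, every agent applies to one arm or stays idle. If $X$ is the set of applicants to arm $k$, the arm accepts $\mathrm{Ch}_k(X)\subseteq X$. We assume only that
$$\mathrm{Ch}_k(\mathrm{Ch}_k(X))=\mathrm{Ch}_k(X).$$
In a *capacity market*, the model of [16], arm $k$ has a strict order $\succ_k$ and accepts its best $S_k\ge1$ applicants.

A *matching* $m$ assigns each agent an arm or $\emptyset$, so that every arm accepts the whole set assigned to it. By our assumption, the acceptances in round $t$ form a matching $m_t$.

Arm $k$ is *accessible* to $j$ if $j\in\mathrm{Ch}_k(X)$ for some $X$. When accepted by $k$, agent $j$ draws an independent reward in $[0,1]$ from a fixed distribution with mean $\mu_{jk}>0$. Otherwise she gets $\mu_{j\emptyset}=0$. Her means are distinct and define her *ranking* of her accessible arms. Let $\Delta$ be the smallest difference between the means of two arms for one agent, with $\Delta=1$ if there is no such pair.

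**Rules and costs.** Fix a class of markets with $M$ agents and $K$ arms. A *profile* $P$ is a market in this class together with all rankings. An *instance* also specifies the reward distributions. A *rule* $\varphi$ maps each profile to a matching. Define
$$\mathrm{Mis}(T)=\sum_{t=1}^T\Pr[m_t\ne\varphi(P)],\qquad \mathrm{Reg}(T,j)=\sum_{t=1}^T\mathbb E\big[\mu_{j,\varphi_j(P)}-\mu_{j,m_t(j)}\big].$$
Clearly $\mathrm{Reg}(T,j)\le\mathrm{Mis}(T)$. A bound that holds "on every instance" may have an instance-dependent constant. Since regret can be negative, $O(\cdot)$ and $o(\cdot)$ denote upper bounds only.

**Information.** All agents run the same program with private randomness. They know $M$, $K$, $T\ge3$, the rule, the arm labels and the round number. Each observes only whether she is accepted and her own reward. Local computation is not counted.

**Definition 1 (Influence graph and sub-market).** *For $i\neq j$, there is an edge $i\to j$ if adding $i$ to some applicant set containing $j$ changes whether some arm accepts $j$. A sub-market is a strongly connected component. The ancestor set $A(j)$ consists of $j$ and all agents with a path to $j$. The set $V(j)$ consists of the ancestors outside $j$'s sub-market.*

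For capacity markets this is the graph of [16]. Call a set of agents *upstream-closed* if it contains all in-neighbors of its members. Both $A(j)$ and $V(j)$ are upstream-closed.

**Lemma 1.** *Whether arm $k$ accepts an applicant depends only on which of her in-neighbors apply to $k$. If $A$ is upstream-closed, then $\mathrm{Ch}_k(X)\cap A=\mathrm{Ch}_k(X\cap A)$. Under any algorithm, the joint law of the histories of $A$ is determined by their reward distributions and the choice functions restricted to $A$, and it respects renaming of agents.*

*Proof.* Add or remove agents who are not in-neighbors, one at a time. No step changes the applicant's outcome, which gives the first two claims. The histories of $A$ are therefore generated by a common program from these agents' own randomness, their own rewards and the restricted choice functions. ∎

**Definition 2 (Open arm).** *Given $\varphi$ and $P$, arm $k$ is open to $j$ if some matching assigns $j$ to $k$ and agrees with $\varphi(P)$ on $V(j)$.*

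**Definition 3 (Views and causal rules).** *The view of $j$ consists of the choice functions restricted to $A(j)$ and the rankings of $A(j)$, with $j$ marked, up to renaming of agents. Her open view is obtained by restricting each of these rankings to the arms open to its owner. A rule is causal if $\varphi_j(P)$ is a function of the view of $j$, the same function for all $j$ and $P$. It is strongly causal if this holds for the open view.*

**Example 1.** There are agents $0,1,2,3$ and unit-capacity arms $\alpha,\beta,\gamma,\zeta$ with orders
$$\alpha:\ 0\succ1\succ3\succ2,\qquad \beta:\ 0\succ2\succ1\succ3,\qquad \gamma,\zeta:\ 0\succ3\succ1\succ2 .$$
The sub-markets are $\{0\}$ and $\{1,2,3\}$. If the rule gives $\zeta$ to agent $0$, then only $\alpha,\beta,\gamma$ are open to the others. A causal rule may use the position of $\zeta$ in agent $1$'s ranking. A strongly causal rule may not.

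**Lemma 2.** *Arm $k$ is open to $j$ if and only if some $X\subseteq A(j)$ satisfies*
$$j\in X=\mathrm{Ch}_k(X),\qquad X\cap V(j)=\{i\in V(j):\varphi_i(P)=k\}.\tag{1}$$
*Moreover, every strongly causal rule is causal.*

*Proof.* Given a matching $m$ as in Definition 2, take $X=m^{-1}(k)\cap A(j)$ and apply Lemma 1. Conversely, assign $X$ to $k$, assign the rest of $V(j)$ according to $\varphi(P)$, and leave everyone else unmatched. This is a matching by Lemma 1.

Now let $\varphi$ be strongly causal, and take two equal views. Go through their sub-markets in topological order. If the assignments agree on earlier sub-markets, then (1) gives the same open arms in the current one. Its members thus have the same open views, and hence the same assignments. ∎

If the influence graph is strongly connected, every accessible arm is open and every view is the whole market. On such markets, every rule that is invariant under renaming is strongly causal.

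## 3 ALGORITHM

Agents must discover communication channels without knowing the choice functions. Agents who are never rejected cannot even check that their names differ. CASCADE therefore draws fresh names for each exchange of information, and each receiver decides for herself whether the exchange is reliable.

### 3.1 Sessions

A *session* has a fixed length $H$. At its start, every agent draws a uniform name from $[\Lambda]$, where $\Lambda=5M^2$. The session is *clean* if all names differ, which has probability at least $0.9$.

Let $\mathcal B$ be the family of all subsets of $[\Lambda]$. For capacity markets, let it contain only the prefixes $\{1,\dots,s\}$ with $0\le s\le\Lambda$.

In a *pass*, every agent holds one bit. There is one round for each tuple $(k,B,x,y)$, where $k$ is an arm, $B\in\mathcal B$, and $x\ne y$ are names. In that round, an agent named $x$ applies to $k$ if her bit is 1. Any other agent applies to $k$ if her name lies in $B\cup\{y\}$. All remaining agents stay idle.

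A session has two parts.

1. **Probing.** Run one pass with all bits 0 and one with all bits 1. An agent named $y$ stores her acceptance outcomes from the rounds whose last coordinate is $y$. She *hears* $x$ if her outcome in some round $(k,B,x,y)$ differs between the two passes. In later passes, she uses that round to decode a bit from $x$.
2. **Flooding.** Her *record* consists of these outcomes and her certified comparisons between arms, defined below. She keeps a table with room for one record per name, initially containing only her own, and a one-bit error flag. Each agent sends her flag and table, using one pass per bit. Receivers fill the blanks in their tables, and raise their flags if they receive a raised flag. This exchange is performed $M$ times.

Thus $H$ is polynomial in $M$, $K$ and $|\mathcal B|$, and does not depend on $T$.

### 3.2 The three phases

Let $p=1/(2\max\{K,M\})$. A *random pull* applies to each arm with probability $p$ and stays idle otherwise.

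- **Initialization.** Run $R=\lceil4\ln T\rceil$ sessions, ignoring flags. In each, agent $j$ notes how many names she hears and how many records her final table contains. Let $(d_j,n_j)$ be the most frequent pair. In every later session, she starts with her flag raised if she does not hear exactly $d_j$ names. She *trusts* the session if she ends it with her flag down and exactly $n_j$ records.
- **Sub-market learning.** Epoch $e=1,2,\dots$ has $2^e$ ordinary rounds followed by a session. An unsettled agent makes random pulls in ordinary rounds. With $n$ samples of an arm from these rounds, she uses a confidence interval of radius $\sqrt{2\ln T/n}$. She *certifies* a comparison when two intervals are disjoint. After a trusted session, she processes the sub-markets of $A(j)$ in topological order. For each, she finds the open arms by (1). If all its members have certified the order of their open arms, she evaluates $\varphi$ on their open views. If this succeeds throughout $A(j)$, she *settles*.
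- **Exploitation.** A settled agent plays her computed assignment in ordinary rounds. She keeps her certified comparisons and continues to attend sessions.

**Theorem 1 (Trichotomy).** *Let $\varphi$ be any rule.*

*(i) If $\varphi$ is strongly causal, CASCADE has $\mathrm{Mis}(T)\le C_{M,K}\log T/\Delta^2$, where $C_{M,K}$ depends only on $M$ and $K$. On capacity markets,*
$$\mathrm{Mis}(T)=O\!\left(\frac{\max\{K,M\}\log T}{\Delta^2}+\mathrm{poly}(M,K)\log T\right).\tag{2}$$

*(ii) Suppose $\varphi$ is causal but not strongly causal. For every $g(T)\to\infty$, some algorithm has $\mathrm{Mis}(T)=O(g(T)\log T)$ on every instance. No algorithm achieves $O(\log T)$ on every instance. In fact, there is an instance $\nu_0$ such that any algorithm achieving $O(\log T)$ on $\nu_0$ fails, for each $\varepsilon>0$, to achieve $O(T^{1-\varepsilon})$ on some instance.*

*(iii) If $\varphi$ is not causal, there are two instances such that every algorithm, for every $T$, has $\mathrm{Mis}(T)\ge T/2$ on one of them.*

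We prove the upper bounds here and the lower bounds in Section 4.

### 3.3 Analysis

**Lemma 3.** *Suppose more than half of the initialization sessions are clean. Then $j$ trusts a later session if and only if the names in $A(j)$ are distinct. In that case, her table contains exactly the true records of $A(j)$, and these determine the choice functions restricted to $A(j)$.*

*Proof.* By Lemma 1, every name that an agent $i$ hears belongs to one of her in-neighbors. Suppose she hears as many names as she has in-neighbors. Then these names correspond one-to-one to her in-neighbors. In her decoding round for $x$, the only in-neighbor whose action depends on a bit is the one named $x$. So she receives every in-neighbor's message correctly.

Next suppose that $i$ and her in-neighbors have distinct names. We show that she hears all of them, and that her record determines when she is accepted.

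- For general markets, her probing rounds test every subset of her in-neighbors at every arm, so both claims hold.
- For capacity markets, let $r$ agents be above $i$ at arm $k$. If $r<S_k$, she is never rejected there, and the full prefix shows this. Otherwise, fix one of the $r$ agents. As the prefix grows, the number of the other $r-1$ who apply rises from $0$ to $r-1$ in steps of at most one. When it equals $S_k-1$, the fixed agent's bit decides $i$'s outcome. Hence $i$ hears, at arm $k$, exactly the agents above her. The first prefix at which she is rejected then reveals $S_k$.

Consequently, if the names in $A(j)$ are distinct, all messages within $A(j)$ are received correctly. After $M$ exchanges, $j$ holds exactly the records of $A(j)$. Applied to the clean initialization sessions, this shows that $d_i$ is the in-degree of $i$ and $n_i=|A(i)|$ for every $i$. It then gives the "if" direction for later sessions.

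Conversely, suppose $j$ trusts a session. If some member of $A(j)$ started with a raised flag, choose one closest to $j$. All later agents on a shortest path to $j$ decode correctly, so the flag reaches $j$, a contradiction. Hence all messages within $A(j)$ are correct, and $j$'s table contains only names used in $A(j)$. It has $|A(j)|$ entries, so these names are distinct. ∎

*Proof of Theorem 1(i).* Draw all random pulls, names and reward sequences in advance. For each agent $j$ and arm $k$ open to her, fix a set $X$ satisfying (1).

Call an ordinary round *useful* for $(j,k)$ if the agents whose pre-drawn pull is $k$ are exactly $X$. This has probability at least $q=p^M$. For capacity markets, instead call it useful if only $j$ draws $k$. This has probability $p(1-p)^{M-1}\ge p/2$, and we put $q=p/2$.

Let $n_0=\lceil33\ln T/\Delta^2\rceil$ and $L=\lceil2n_0/q\rceil$. Consider three events.

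1. More than half of the initialization sessions are clean. By Hoeffding's inequality, this fails with probability at most $e^{-0.32R}\le1/T$.
2. All confidence intervals contain the true means. By Hoeffding's inequality and a union bound, this fails with probability at most $2MK/T^3$.
3. Every such pair $(j,k)$ has at least $n_0$ useful rounds among the first $L$ ordinary rounds. By Chernoff's bound, this fails with probability at most $MKe^{-n_0/4}\le MK/T^8$.

Failures contribute at most $1+3MK$ to $\mathrm{Mis}(T)$. Assume from now on that all three events hold.

By Lemma 3, trusted sessions deliver correct data. By (1), strong causality and induction over sub-markets, every agent $j$ who settles does so on $\varphi_j(P)$. Members of one sub-market have the same ancestors. They therefore trust the same sessions and settle together.

Suppose $j$ is unsettled in a useful round for $(j,k)$. Every settled ancestor lies in $V(j)$, and applies to $k$ exactly when she belongs to $X$. In a general market, the applicants from $A(j)$ are therefore exactly $X$. In a capacity market, they form a subset of $X$ that contains $j$. In both cases $j$ is accepted.

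Let $e^*$ be the first epoch with $2^{e^*}\ge L$. At its end, every unsettled agent has at least $n_0$ samples of each open arm. The corresponding radii are below $\Delta/4$, so she has certified the order of these arms. Settled agents have already done so. Hence everyone has settled after the first clean session from epoch $e^*$ onward.

Let this session belong to epoch $e^*+G$. Then $\Pr[G\ge s]\le10^{-s}$, so $\mathbb E[2^G]\le5/4$. The expected number of ordinary rounds before it is at most $\mathbb E[2^{e^*+G+1}]\le5L$. Every later ordinary round produces $\varphi(P)$. Thus
$$\mathrm{Mis}(T)\le5L+H\,(R+\lceil\log_2T\rceil)+1+3MK .$$
For capacity markets, $1/q=4\max\{K,M\}$ and $H=\mathrm{poly}(M,K)$. ∎

*Proof of the upper bound in Theorem 1(ii).* After initialization, all agents make random pulls for $\lceil g(T)\ln T\rceil$ rounds and then run $R$ sessions. An agent who obtains complete certified rankings for all her ancestors in a trusted session knows her view. She plays $\varphi_j(P)$ once the sessions end. Any other agent stays idle.

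Each accessible pair $(j,k)$ is sampled with probability at least $p^M$ per exploration round. On a fixed instance, $g(T)\ln T\ge2n_0/p^M$ for large $T$. The estimates above then show that everyone finds her assignment with probability $1-O(1/T)$. Hence $\mathrm{Mis}(T)\le g(T)\ln T+2RH+O(1)$. ∎

## 4 LOWER BOUNDS

The *steep instance* of a profile gives each agent Bernoulli rewards, where her $r$-th ranked arm has mean
$$\tfrac12-g_r,\qquad g_r=\tfrac14(4M)^{r-K-1}.$$
All these means lie in $(1/4,1/2)$.

*Proof of Theorem 1(iii).* There are pairs $(P,j)$ and $(P',j')$ with equal views but $\varphi_j(P)\ne\varphi_{j'}(P')$. In the two steep instances, Lemma 1 gives $m_t(j)$ and $m_t(j')$ the same law. So in every round the two mismatch probabilities sum to at least 1. ∎

For part (ii), we first locate a single comparison that matters but cannot be tested.

**Lemma 4.** *Let $\varphi$ be causal but not strongly causal. There are profiles $Q,Q'$ with $\varphi(Q)\ne\varphi(Q')$ that differ only by swapping two adjacent arms $k,k'$ in the ranking of one agent $b$. Arm $k$ is open to $b$ in neither profile.*

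*Proof.* Take $(P,j)$ and $(P',j')$ with equal open views and different assignments. Form $P''$ from $P$ by giving every member of $A(j)$ the full ranking of her counterpart in $P'$. Causality gives $\varphi_j(P'')=\varphi_{j'}(P')\ne\varphi_j(P)$.

Each member of $A(j)$ orders the arms open to her at $P$ identically in $P$ and $P''$. Transform $P$ into $P''$ by repeatedly swapping adjacent arms that are in the wrong order. Every such swap involves an arm that is not open to its agent at $P$.

Let $Q\to Q'$ be the first swap that changes $\varphi$ on $A(j)$. Call its agent $b$ and its non-open arm $k$. Since $\varphi(Q)=\varphi(P)$ on $A(j)$, arm $k$ is not open to $b$ at $Q$. The views of $V(b)$ do not include $b$, so $\varphi(Q')=\varphi(Q)$ on $V(b)$. Hence $k$ is not open to $b$ at $Q'$ either. ∎

*Proof of the lower bound in Theorem 1(ii).* Let $\nu_0$ be the steep instance of $Q$. Obtain $\nu$ and $\nu'$ from it by changing only $\mu_{bk}$, to the two values $\mu_{bk'}\pm\delta$. Choose the signs so that $\nu$ induces $Q$ and $\nu'$ induces $Q'$. This is possible for all small $\delta>0$, and all means remain in $(1/4,1/2)$.

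Let $N$ be the expected number of rounds in which $m_t$ disagrees with $\varphi(Q)$ on $V(b)$. By Lemma 1, $N$ is the same under $\nu_0$, $\nu$ and $\nu'$. If the algorithm achieves $O(\log T)$ on $\nu_0$, then
$$N\le C\ln T,\quad\text{with } C \text{ independent of }\delta .$$
Since $k$ is not open to $b$, every round in which $k$ accepts $b$ is counted in $N$.

The two Bernoulli laws of $(b,k)$ have divergence at most $(2\delta)^2/(3/16)<22\delta^2$. By the chain rule [12, Lemma 15.1], the laws of the full history under $\nu$ and $\nu'$ have divergence $D\le22\delta^2N$.

The Bretagnolle–Huber inequality [12, Theorem 14.2] states that $\Pr_\nu[E]+\Pr_{\nu'}[E^c]\ge\frac12e^{-D}$ for every event $E$. Take $E=\{m_t\ne\varphi(Q)\}$ and sum over $t$:
$$\mathrm{Mis}_\nu(T)+\mathrm{Mis}_{\nu'}(T)\ge\tfrac12\,T^{1-22C\delta^2}.\tag{3}$$
Choosing $\delta$ with $22C\delta^2<\varepsilon$ completes the proof. ∎

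A matching *dominates* another if every agent likes it at least as much. A matching is *Pareto efficient* if no other matching dominates it. We apply both terms to rules profile by profile.

**Theorem 2.** *If $\varphi$ is Pareto efficient, Theorem 1 holds with $\max_j\mathrm{Reg}(T,j)$ in place of $\mathrm{Mis}(T)$. In part (iii), $T/2$ becomes $cT$ for a constant $c>0$.*

*Proof.* The upper bounds follow from $\mathrm{Reg}\le\mathrm{Mis}$.

For the lower bounds, take a steep instance with target $m^\circ=\varphi(P)$. Give weight $w_i=1/(3Mg_r)$ to an agent who gets her $r$-th arm in $m^\circ$, and weight 0 to an unmatched agent. Put
$$\ell(m)=\sum_iw_i\big(\mu_{i,m^\circ(i)}-\mu_{i,m(i)}\big).$$
All means are below $1/2$, so each term is at least $-1/(3M)$.

If $m\ne m^\circ$, efficiency makes some agent strictly worse off. If she has her $r$-th arm in $m^\circ$, she loses at least $\min\{(4M-1)g_r,\,1/4\}\ge3Mg_r$. Her term is therefore at least 1, and $\ell(m)\ge2/3$. On steep instances we obtain
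$$\sum_iw_i\,\mathrm{Reg}(T,i)\ge\tfrac23\,\mathrm{Mis}(T).$$
This proves (iii). It also shows that logarithmic regret on $\nu_0$ implies $N=O(\log T)$, so (3) still holds.

For $\nu$ and $\nu'$, neither target assigns $b$ to $k$. Define the weights from the respective target, using the ranks of $\nu_0$. The same argument gives $\ell(m)\ge2/3$ for every mismatched $m$ with $m(b)\ne k$, and $\ell(m)\ge-1/3$ for every $m$. Hence $\sum_iw_i\mathrm{Reg}(T,i)\ge\frac23\mathrm{Mis}(T)-N$ in both instances. Together with (3), this proves (ii). ∎

## 5 LEARNABLE BENCHMARKS

We now describe the sub-markets of a capacity market. Following [16], the top $S_k$ agents of arm $k$ form its *first district*. A *favorite* agent is one who lies in the first district of every arm. There is an edge $i\to j$ exactly when $i\succ_kj$ for some arm $k$ whose first district excludes $j$.

**Lemma 5.** *In a capacity market, the following hold.*

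*(a) Each favorite is a sub-market with no other ancestor. Let $F$ be the set of favorites. The remaining sub-markets can be listed as $U_1,U_2,\dots$ so that $V(j)=F\cup U_1\cup\dots\cup U_{h-1}$ for $j\in U_h$.*

*(b) Non-favorites have distinct labels that are determined by their views.*

*(c) Let $j\in X\subseteq U_h$ and $Y\subseteq V(j)$. Then $j\in\mathrm{Ch}_k(X\cup Y)$ if and only if fewer than $S_k-|Y|$ members of $X$ are above $j$ at $k$.*

*Proof.* (a) A favorite has no incoming edge, and she has an edge to every non-favorite. Let $i,j$ be non-favorites, with $j$ outside the first district of $k$. If $i\succ_kj$, then $i\to j$. Otherwise $i$ is also outside that district, and $j\to i$. So the remaining sub-markets are linearly ordered.

(b) Label $j$ by the first arm that can reject her and the number of agents above her there.

(c) If all of $Y$ is above $j$, this is the definition. A member of $Y$ who is below $j$ must lie in the first district, since otherwise $j$ would have an edge into $V(j)$. If such a member exists, then $Y$, $j$ and everyone above $j$ all lie in the first district, so both conditions hold. ∎

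Thus, once earlier agents are assigned, $U_h$ faces a *local market* whose capacities are the remaining seats. Its open arms are those with a seat left.

Regret against an inefficient rule can be small even if its matching is never played. The next theorem accounts for this. It also shows that time-sharing and the use of cardinal rewards make no further rule achievable as a benchmark.

**Theorem 3.** *On any class of capacity markets, some algorithm has $o(T)$ regret against $\varphi$ for every agent and instance if and only if $\varphi$ is dominated by a causal rule.*

*Proof.* For sufficiency, learn the dominating rule using Theorem 1.

For necessity, let $\tau_j(P)$ be $j$'s best assignment among all $\varphi_{j'}(P')$ such that $(P',j')$ has the same view as $(P,j)$. It depends only on her view, and it is at least as good as $\varphi_j(P)$.

Fix $\eta\in(0,1/2)$. Build a Bernoulli instance $\nu(P)$ in which $j$'s means lie in $(1-\eta,1)$ on arms at least as good as $\tau_j(P)$, and in $(0,\eta)$ on the others. Choose these means as a fixed function of her ranking and $\tau_j(P)$. Equal views then give equal reward distributions for all ancestors.

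Suppose $\tau_j(P)\ne\emptyset$, and choose $(P',j')$ attaining it. By Lemma 1, $j$'s outcomes in $\nu(P)$ have the same law as those of $j'$ in $\nu(P')$. So her average reward is at least $1-\eta-o(1)$. For large $T$, she therefore gets an outcome worse than $\tau_j(P)$ in an expected fraction at most $3\eta$ of the rounds. The same is trivially true if $\tau_j(P)=\emptyset$.

There are finitely many pairs $(P,j)$. Take $\eta$ small and $T$ large, and average over rounds. We obtain one round $t$ such that
$$\Pr_{\nu(P)}\big[m_t(j)\text{ is worse than }\tau_j(P)\big]<(K+1)^{-M}\quad\text{for all }P,j.\tag{4}$$

Define $\psi(P)$ from the law of $m_t$. Give each favorite her most likely outcome. Then, for $h=1,2,\dots$, give $U_h$ its most likely joint outcome conditional on the assignments made so far. Break ties by arm indices and the labels of Lemma 5(b).

The favorites' outcomes are independent, so $\Pr[m_t=\psi(P)]\ge(K+1)^{-M}$. Hence $\psi(P)$ is a matching, and by (4) it dominates $\varphi(P)$. By Lemmas 1 and 5, the construction of $\psi_j(P)$ uses only $j$'s view. So $\psi$ is causal. ∎

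Finally, we classify some standard rules. A matching $m$ is *stable* if no agent $j$ prefers to $m(j)$ an arm $k$ with $j\in\mathrm{Ch}_k(m^{-1}(k)\cup\{j\})$. We use three known facts about capacity markets.

- Agent-optimal and agent-pessimal stable matchings exist [5, 14].
- Each arm fills the same number of seats in all stable matchings [14].
- If there are $n$ stable matchings, giving each agent the $\lceil n/2\rceil$-th best of her $n$ assignments yields a stable matching, the *median* [9].

In a one-to-one market, where all $S_k=1$, an *egalitarian* stable matching minimizes, among stable matchings, the sum of the ranks that both sides give their partners [7]. When we sum the agents' ranks alone, being unmatched counts as rank $K+1$.

**Theorem 4.**

*(a) On capacity markets, the agent-optimal, agent-pessimal and median stable rules are strongly causal. So is some Pareto-efficient rule $\varphi^{\mathrm{eff}}$ that dominates the agent-optimal stable rule.*

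*(b) On the class of all one-to-one markets with $M=K=4$, some egalitarian stable rule is causal, but none is strongly causal. Some Pareto-efficient rule on this class is also causal but not strongly causal.*

*(c) On the class of all one-to-one markets with $M=K=3$, no rule that minimizes the agents' total rank is causal.*

*(d) If arms may have complementarities, there are two instances, each with a unique stable matching, such that every algorithm is unstable for at least $T/2$ rounds in expectation on one of them.*

*Proof.* Call a rule *sequential* if it gives the favorites their first choices and then selects a matching of each local market in turn, breaking ties by labels. Suppose each selection uses only the local choice functions and the rankings of open arms. Then induction over $U_1,U_2,\dots$ shows that the rule is strongly causal. If the selections use the members' full views, the rule is causal.

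(a) Whether an agent is accepted, and whether she violates stability, depend only on her ancestors. So a matching is stable exactly when the favorites get their first choices and each $U_h$ gets a stable matching of its local market.

All stable matchings of a local market fill the same number of seats at each arm. Later local markets therefore do not depend on the selection, and the stable matchings form the product of the local sets of stable matchings. The optimal and pessimal rules are thus sequential. So is the median rule, because an agent's list of assignments is her local list with every entry repeated equally often.

For $\varphi^{\mathrm{eff}}$, select in each local market a locally efficient matching that dominates the local agent-optimal stable matching. By stability, an agent can improve only by moving to an arm that was full. Hence no arm's occupancy increases. No matched agent becomes unmatched, so every occupancy is unchanged; this counting argument is standard [1]. Later local markets are again unaffected, and the result dominates the agent-optimal stable matching.

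Any matching that dominates $\varphi^{\mathrm{eff}}(P)$ agrees with it on the favorites. By local efficiency it then agrees on $U_1$, then on $U_2$, and so on. Hence $\varphi^{\mathrm{eff}}$ is Pareto efficient.

(b) In a one-to-one market, an agent's view determines her rank at every arm. The egalitarian cost is additive over the product in (a). Minimizing it sequentially therefore gives a causal egalitarian rule.

In Example 1, let agent $0$ rank $\zeta$ first and agent $3$ rank $\gamma$ first. Consider two profiles that differ only as follows.

| | Agent 1 | Agent 2 |
|---|---|---|
| $P$ | $\beta,\alpha,\zeta,\gamma$ | $\alpha,\beta,\zeta,\gamma$ |
| $P'$ | $\beta,\zeta,\alpha,\gamma$ | $\alpha,\zeta,\beta,\gamma$ |

Both profiles have exactly two stable matchings. These give $\zeta$ to agent $0$ and $\gamma$ to agent $3$, and give agents $(1,2)$ either $(\beta,\alpha)$ or $(\alpha,\beta)$. Passing from the first to the second lowers the arms' rank sum by 3. It raises the agents' rank sum by 2 in $P$ and by 4 in $P'$. So the egalitarian matchings are unique and different, although the open views are equal.

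For the second claim, let each sub-market in turn minimize its members' total rank. This rule is causal, and it is Pareto efficient by the argument in (a). Keep agents $0$ and $3$ as above. Give agents $1$ and $2$ the rankings $(\alpha,\zeta,\beta,\gamma)$ and $(\alpha,\beta,\zeta,\gamma)$ in either order. The agent with the first ranking gets $\alpha$, although the two orders give the same open views.

(c) Let all arms rank $1\succ2\succ3$, and let agent $1$ rank $(\alpha,\beta,\gamma)$. If agents $2$ and $3$ rank $\beta$ and $\gamma$ first, respectively, the unique minimizer gives agent $1$ arm $\alpha$. If they rank $(\alpha,\gamma,\beta)$ and $(\gamma,\alpha,\beta)$, it gives her $\beta$. Her view is the same in both cases.

(d) Take agents $1,2,3,4$ and arms $\alpha,\beta,\gamma$. For $h\in\{1,2\}$, define market $h$ as follows.

- Agents $1$ and $2$ can be accepted only by $\alpha$ and $\beta$. Each of these arms has one seat for this pair, with $\alpha$ preferring $1$ and $\beta$ preferring $2$. Agent $1$ ranks $\beta$ first, and agent $2$ ranks $\alpha$ first.
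- Agents $3$ and $4$ can be accepted only by $\alpha$ and $\gamma$. Arm $\gamma$ has one seat and prefers $4$. Arm $\alpha$ always accepts $3$. It accepts applicant $4$ exactly when it also accepts $3$ or $h$. Agent $3$ ranks $\gamma$ first, and agent $4$ ranks $\alpha$ first.

In a stable matching, agents $1$ and $2$ occupy $\alpha$ and $\beta$, and neither violates stability in either order. If $h$ is at $\alpha$, the only stable completion sends $3$ to $\gamma$ and $4$ to $\alpha$.

If $h$ is not at $\alpha$, there is no stable completion. Agent $4$ must be matched, since $\gamma$ would accept her. If she is at $\alpha$, then so is $3$, who prefers the empty arm $\gamma$. If she is at $\gamma$, then $3$ must be at $\alpha$, and $4$ prefers to join her there.

So the unique stable matching of market $h$ places $h$ at $\alpha$. Agent $1$ has the same view in both markets, and the proof of Theorem 1(iii) applies. ∎

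**Corollary 1.** *In a capacity market, let $m^*$ be the agent-optimal stable matching, and let $\mathrm{Reg}^*$ denote regret against it. If all agents run CASCADE for $\varphi^{\mathrm{eff}}$, then every agent $j$ has*
$$\mathrm{Reg}^*(T,j)\le O\!\left(\frac{\max\{K,M\}\log T}{\Delta^2}+\mathrm{poly}(M,K)\log T\right)-T\big(\mu_{j,\varphi^{\mathrm{eff}}_j(P)}-\mu_{j,m^*(j)}\big).$$
*The last difference is nonnegative for all agents. It is positive for some agent whenever $m^*$ is not Pareto efficient.*

*Proof.* Combine Theorem 4(a), bound (2), and $\mathrm{Reg}\le\mathrm{Mis}$. ∎

## 6 CONCLUSION

The influence graph was introduced as a tool for reaching one particular matching. We have shown that it determines exactly which deterministic ranking-based rules fully decentralized agents can learn, and whether they can do so at logarithmic cost. In capacity markets, the logarithmic class includes a Pareto-efficient rule that dominates the optimal stable matching.

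Our algorithms assume a common clock and a known horizon. Their session length is a large polynomial for capacity markets and exponential for general choice functions, and we have not optimized it. Rules that are randomized or that depend on cardinal rewards remain to be classified.
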